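# The Finite-Sample Certification Frontier for Incrementality under Coupled Signal Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Privacy-preserving advertising reports lose an unknown share of the outcome signal and add noise to the remainder. Shekhar and Howard gave the sharp certification frontier for one cell whose degraded means are known exactly and whose two retention rates vary independently. This paper determines the frontier for a released report with $K$ cells, $n$ units per arm in each cell, Laplace noise of scale $\sigma$ on each mean, and coupled retention rates.

For bounded outcomes whose degraded means stay well below the smallest retention rate, the frontier is the expectation of the population bound evaluated at the sample means. A campaign can therefore be certifiable at the population level while no valid rule certifies it with appreciable probability.

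We also determine how far beyond the frontier a campaign must lie. The noise costs $\sigma K^{-1/2}$ when the retention set contains its least favorable corner. For every other fixed within-cell retention set it costs between $\sigma K^{-1/6}$ and $\sigma K^{-1/7}$, and every exponent in that range occurs. For linkability loss shared by the two arms, we obtain the exact asymptotic constant. With coupling across cells, the cost need not decrease with $K$ at all.

## 1 Introduction

A randomized lift test identifies the effect of advertising when outcomes are observed. Privacy-preserving systems release less. Some outcomes cannot be matched, linked or attributed, and cell totals are perturbed. Shekhar and Howard [1] treat this as a decision problem with three outputs: certify, reject, or leave unresolved. Their main theorem gives the sharp interval of clean effects compatible with two degraded means. It also shows that no valid rule resolves a threshold inside that interval.

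That theorem has two restrictions. It treats the degraded means as known, and its sharpness proof chooses the treated and control retention rates independently. The second restriction matters within the model of [1], where retention is a product of a match rate, an attribution rate and a linkability factor common to both arms. If the common factor is uncertain, the feasible rates do not fill a rectangle. The interval of [1] then remains valid but need not be sharp.

The two restrictions interact. For a rectangle, the lower bound is linear in the degraded means as long as the outcome cap is slack, so errors in different cells average out. Coupling makes the bound concave. Errors then move it in the same direction in every cell, and the question is how much of that shift can be undone. We show that the shift caused by sampling cannot be undone. The shift caused by reporting noise can, at a rate set by the shape of the retention set.

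The paper makes four contributions. **First**, Theorem 5.1 gives a finite-sample frontier for arbitrary compact ambiguity sets, with a constructive side and an impossibility side that holds world by world. It contains the frontier of [1]. **Second**, Theorem 5.2 shows that the possible exponents for the cost of Laplace noise under within-cell coupling are exactly $\{1/2\}\cup[1/7,1/6]$. **Third**, the same theorem gives the exact asymptotic margin under shared linkability. **Fourth**, Proposition 5.3 shows that cross-cell coupling and Gaussian noise are strictly harder, and that the Laplace lower rates persist for binary conversions.

## 2 Related Work

**Advertising measurement under signal loss**: Randomized experiments are the benchmark for advertising effects [2], and private reporting systems perturb their aggregates [3, 4]. The closest work is [1], from which we take the retention model and the three-state decision. Its finite-sample bands are outer bounds, and its minimax lower bound concerns one cell without reporting noise. We ask what the best valid rule can decide from the whole noisy report.

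**Partial identification and inference on bounds**: Bounds under missing outcomes and confidence intervals for them are classical [5, 6], as is the Jensen bias of plug-in bounds [7]. Recent work gives inference for averages of covariate-specific bounds from unit-level data [8, 9]. Here only noisy cell totals are available, and the Jensen gap becomes a limit on every valid rule.

**Debiasing private statistics**: Laplace noise is inverted by the operator $g\mapsto g-\sigma^2g''$. This identity comes from deconvolution [10] and was developed for private statistics in [11]; see [12, 13] for discrete and multivariate versions. We apply it to smoothed bounds and prove that the result is optimal among all rules.

**Nonsmooth functionals and deconvolution**: Our lower bounds use the two-prior method of [14, 15]. The Gaussian statement below is a short extension of their moment-matching argument. Pensky [16] studies absolute moments of a one-dimensional mixing density in Sobolev classes. The exponent $1/7$ also appears in one-dimensional Wasserstein deconvolution with noise of smoothness four [17]. Obtaining optimal procedures by duality and rescaling follows [18, 19], and the cross-cell example uses soft covering [20]. To our knowledge, the frontier, the classification of exponents over all retention sets, and the exact Laplace constant are new.

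## 3 Problem Setup

There are $K$ equally weighted cells $s$, each with $n$ randomized units in each arm $a\in\{0,1\}$. All cells meet the aggregation threshold. A unit has a clean outcome $Y$ and a degraded outcome $\widetilde Y$, with means $\mu_{a,s}$ and $\widetilde\mu_{a,s}$. Outcomes are scaled so that their upper bound is one. The target is

$$\Delta=\frac1K\sum_{s=1}^K(\mu_{1,s}-\mu_{0,s}).$$

Let $X_{a,s}$ be the sample mean of the degraded outcomes. Noise of known scale $\sigma_\xi>0$ is added to each arm total, so the analyst observes

$$Z_{a,s}=X_{a,s}+\sigma\xi_{a,s},\qquad \sigma=\sigma_\xi/n.$$

The $\xi_{a,s}$ are independent of each other and of the data, with density $\frac12e^{-|t|}$.

Fix a business threshold $b\ge0$ and a level $\alpha\in(0,1/2)$. A possibly randomized rule maps $Z$ to Certify, Reject or Unresolved. It is **valid** if $\mathbb P(\mathrm{Certify})\le\alpha$ whenever $\Delta\le b$, and $\mathbb P(\mathrm{Reject})\le\alpha$ whenever $\Delta>b$.

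## 4 Coupled Signal-Loss Ambiguity Sets

**Assumption 1 (Bounded outcomes).** The pairs $(Y,\widetilde Y)$ are independent across units and identically distributed within each arm of each cell, and $0\le\widetilde Y\le Y\le1$.

**Assumption 2 (Retention ambiguity).** We have $\widetilde\mu_{a,s}=q_{a,s}\mu_{a,s}$ for some $q$ in a known nonempty compact set $\mathcal U\subset[q_{\min},q_{\max}]^{2K}$, where $0<q_{\min}\le q_{\max}\le1$.

A *world* is any collection of laws satisfying both assumptions. As in the main theorem of [1], retention is a multiplier on means, and no outcome distribution is specified.

We call $\mathcal U$ *cellwise* if $\mathcal U=Q_1\times\dots\times Q_K$, with one planar set per cell. The *corner* of a retention set is the vector with every treated rate at its largest feasible value and every control rate at its smallest. A rectangle contains its corner, while a coupled set may not.

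**Shared linkability**: The factorization in [1] has the form $q_{a,s}=\kappa_sr_{a,s}$, where $r_{a,s}$ collects match and attribution retention. Interval constraints on the factors give

$$Q=\{\kappa(r_1,r_0):\ \kappa\in[\underline\kappa,\overline\kappa],\ r_a\in[\underline r_a,\overline r_a]\}.\tag{1}$$

This set omits its corner whenever $\underline\kappa<\overline\kappa$.

## 5 Certified Incrementality Bounds

### 5.1 From population bands to finite-sample frontiers

For $x\in\mathbb R^{2K}$ define

$$\Lambda_q(x)=\frac1K\sum_s\Big(\frac{x_{1,s}}{q_{1,s}}-\frac{x_{0,s}}{q_{0,s}}\Big),\qquad \ell(x)=\min_{q\in\mathcal U}\Lambda_q(x),\qquad u(x)=\max_{q\in\mathcal U}\Lambda_q(x).$$

The **finite-sample frontier** of a world is the pair

$$\ell_n=\mathbb E\,\ell(X),\qquad u_n=\mathbb E\,u(X).$$

Jensen's inequality gives

$$\ell_n\le\ell(\widetilde\mu)\le\Delta\le u(\widetilde\mu)\le u_n.\tag{2}$$

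For a planar set $Q$, put $\phi(x)=\min_{q\in Q}(x_1/q_1-x_0/q_0)$. Lemma A.1 shows that on the nonnegative quadrant

$$\phi(x)=L(x)-\int|v\cdot x|\,\nu(dv).\tag{3}$$

Here $L$ is linear and $\nu$ is a finite measure on unit vectors $v=(c_1,-c_0)$ with $c_1,c_0>0$. Atoms of $\nu$ are kinks of $\phi$.

For the set (1), $\phi(x)=\min_\kappa(x_1/\overline r_1-x_0/\underline r_0)/\kappa$. Thus $\nu$ is a single atom, with direction and mass

$$v\propto\Big(\frac1{\overline r_1},-\frac1{\underline r_0}\Big),\qquad J=\frac12\Big(\frac1{\underline\kappa}-\frac1{\overline\kappa}\Big)\sqrt{\overline r_1^{-2}+\underline r_0^{-2}}.$$

### 5.2 Sharp finite-sample frontier

Define

$$R_0=\frac1{q_{\min}}\sqrt{\frac{2q_{\max}}{nK}},\qquad 
\mathrm{Rad}=R_0+\frac{4\sigma}{q_{\min}}\times\begin{cases}K^{-1/7},&\mathcal U\text{ cellwise},\\1,&\text{otherwise.}\end{cases}$$

The outcome cap enters through $\tau=\mathbb P(\max_{a,s}X_{a,s}>q_{\min})$. If all degraded means are at most $q_{\min}/2$, Chernoff's inequality gives $\tau\le2Ke^{-nq_{\min}/6}$. If all degraded outcomes are at most $q_{\min}$, then $\tau=0$.

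**Theorem 5.1 (Finite-sample certification frontier).** *Under Assumptions 1 and 2, the following hold for all $n,K,\sigma$ and $b$.*

1. *The values of $\Delta$ over all worlds with a given report law form the set*
$$\{\Lambda_q(\widetilde\mu):q\in\mathcal U,\ q\ge\widetilde\mu\text{ coordinatewise}\}.$$

2. *Algorithm 1 is valid. It certifies with probability at least $1-2\alpha$ if $\ell_n>b+2\,\mathrm{Rad}/\sqrt\alpha$. It rejects with probability at least $1-2\alpha$ if $u_n\le b-2\,\mathrm{Rad}/\sqrt\alpha$.*

3. *In every world, every valid rule satisfies*
$$\mathbb P(\mathrm{Certify})\le\alpha+\frac{R_0^2}{(b-\ell_n)^2}+\tau\quad\text{if }\ell_n<b,$$
$$\mathbb P(\mathrm{Reject})\le\alpha+\frac{R_0^2}{(u_n-b)^2}+\tau\quad\text{if }u_n>b.$$
*In these two bounds, $q_{\max}$ may be replaced by $\max_{a,s}\widetilde\mu_{a,s}$.*

4. *The equality $\ell_n=\ell(\widetilde\mu)$ holds in every world if and only if $\mathcal U$ contains its corner. Otherwise it fails in a world with $\tau=0$.*

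Part 1 is elementary. For $K=1$ and a rectangle, it is the sharp band of [1, Theorem 5.1], including the cap, and the three decision statements there follow from it.

Parts 2 and 3 describe what can be decided from the released data. For cellwise sets, $\mathrm{Rad}\to0$ as $K\to\infty$, even with $n$ and $\sigma$ fixed. Whenever $\tau\to0$, the unresolved thresholds are therefore asymptotically those between $\ell_n$ and $u_n$. By part 4, the population lower bound is the right answer in every world only when the ambiguity set contains its corner.

When $q_{\min}\asymp q_{\max}\asymp q$ and $K=1$, the sampling radius is of order $(qn)^{-1/2}$. At fixed $\alpha$, this matches the minimax lower bound in [1], whose sufficient radius is of order $q^{-1}n^{-1/2}$.

### 5.3 Certification margin and privacy utility

Fix $\beta\in(0,1/2)$. The **certification margin** $\varepsilon^\star$ is the infimum of those $\varepsilon\ge0$ for which some valid rule certifies with probability at least $1-\beta$ in every world with $\ell_n>b+\varepsilon$. We study it in the regime

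$$K\to\infty,\qquad b\to0,\qquad\sigma\to0,\qquad\sigma\sqrt n\,K^{1/3}\to\infty.\tag{4}$$

For example, (4) holds with $b=0$, $\sigma_\xi$ fixed, $n\to\infty$ and $n=o(K^{2/3})$. Its last condition says that $R_0=o(\sigma K^{-1/6})$ and is used only for upper bounds.

Let $z_*=z_{1-\alpha}+z_{1-\beta}$ be the sum of standard normal quantiles, and set

$$\gamma_*=\sup\big\{2\psi''(0):\ \psi\in C_c^\infty(\mathbb R),\ \|\psi^{(4)}\|_1\le2,\ \|\psi\|_2\le1\big\}.$$

This is a universal constant with $0<\gamma_*<1.8$.

**Theorem 5.2 (Minimax margin under Laplace noise).** *Let $\mathcal U=Q^K$ for a fixed compact $Q\subset(0,1]^2$, and assume (4). Implied constants depend on $Q,\alpha,\beta$.*

1. *If $Q$ contains its corner, then $\varepsilon^\star\asymp(n^{-1/2}+\sigma)K^{-1/2}$.*

2. *If it does not, then*
$$\sigma K^{-1/6}\lesssim\varepsilon^\star\lesssim\sigma K^{-1/7}.$$
*Moreover, $\varepsilon^\star\asymp\sigma K^{-1/7}$ if $\nu$ has an atom, and $\varepsilon^\star=o(\sigma K^{-1/7})$ otherwise.*

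3. *For every $\zeta\in[1/7,1/6]$, some $Q$ has $\varepsilon^\star\asymp\sigma K^{-\zeta}$.*

4. *If $\nu$ is a single atom of mass $J>0$ at $(c_1,-c_0)$, as under shared linkability, then*
$$\varepsilon^\star=(1+o(1))\,\gamma_*J\sigma\left(\frac{z_*^2\,c_1^4c_0^4}{2(c_1+c_0)K}\right)^{1/7}.$$

No retention set has an exponent strictly between $1/6$ and $1/2$. The reason is that $\phi$ is homogeneous, so it is singular at the origin unless it is linear. Cells with almost no signal then force the rate $K^{-1/6}$. A kink extends the singularity along a ray and forces $K^{-1/7}$.

### 5.4 Cross-cell coupling, Gaussian noise and binary conversions

A *binary world* has $Y\in\{0,1\}$, with each conversion retained independently with probability $q_{a,s}$. Define $\varepsilon^\star_{\rm bin}$ like $\varepsilon^\star$, with two changes. Validity and power are required only in binary worlds, and the margin is measured from $\ell(\widetilde\mu)$.

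**Proposition 5.3 (Scope of the rates).**

1. *Let $b=0$ and $\sigma\le1/3$. There are sets $\mathcal U\subset\{1/2,1\}^{2K}$ with $\varepsilon^\star\ge(1/100-o(1))\sigma$ as $K\to\infty$.*

2. *In the setting of Theorem 5.2, suppose $Q$ omits its corner and the $\xi_{a,s}$ are standard Gaussian. Then $K^\zeta\varepsilon^\star/\sigma\to\infty$ for every $\zeta>0$.*

3. *In the setting of Theorem 5.2, suppose $\sigma_\xi\ge1$. The lower bounds in parts 2 and 3 of that theorem also hold for $\varepsilon^\star_{\rm bin}$. In addition, $\varepsilon^\star_{\rm bin}\le\varepsilon^\star+2/(q_{\min}\sqrt n)$.*

Part 1 and Theorem 5.2 together show that both noise terms in $\mathrm{Rad}$ have the best possible order.

## 6 Robust Certification Algorithm

The algorithm smooths each kink and then removes the noise bias of the smoothed function exactly. For a smooth $g$ and a bandwidth $h$, put

$$g_h(y)=h\,g(y/h),\qquad H_v=g_h-g_h''+c_1^2c_0^2\,g_h^{(4)},\qquad G(z)=L(z)-\int H_v(v\cdot z)\,\nu(dv).\tag{5}$$

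**Algorithm 1 (Debiased frontier certification).** The inputs are $Z,\mathcal U,n,\sigma,b$ and $\alpha$.

1. If $\mathcal U$ is cellwise, take $h=K^{-1/7}$ and $g(y)=\mathbb E|y+\mathcal N(0,1)|$. Form $G_s$ from $Q_s$ by (5), and set $\widehat\ell=\frac\sigma K\sum_sG_s(Z_s/\sigma)$. Otherwise set $\widehat\ell=\ell(Z)$.
2. Repeat step 1 with the arms exchanged, and negate the result to obtain $\widehat u$.
3. Set $\mathrm{LB}=\widehat\ell-\mathrm{Rad}/\sqrt\alpha$ and $\mathrm{UB}=\widehat u+\mathrm{Rad}/\sqrt\alpha$.
4. Certify if both bounds exceed $b$. Reject if both are at most $b$. Otherwise return Unresolved.

Under shared linkability, each $G_s$ has one nonlinear term, so the algorithm uses $O(K)$ function evaluations. The exact constant in Theorem 5.2 uses a different $g$, constructed in Appendix A.3.

## 7 Worked Examples

The following are calculations in the model. Take $r_1=r_0=1$, $\kappa\in[1/2,1]$ and $b=0$. Then $\phi(x)=\min\{x_1-x_0,\,2(x_1-x_0)\}$.

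**Coupling narrows the population band**: For degraded means $0.12$ and $0.08$, the rectangular band computed in [1] is $[-0.04,0.16]$. With a shared factor, the identified set is $[0.04,0.08]$, so the claim is certifiable at the population level.

**Finite cells can cancel the gain**: Take a binary world with degraded conversion rates $0.011$ and $0.010$ in every cell, and $n=200$. The identified set is $[0.001,0.002]$. If $S_1,S_0$ are the counts in one cell, then

$$\ell_n=0.001-\mathbb E(S_0-S_1)_+/200.$$

The terms with $S_1\le2$ already give

$$\mathbb E(S_0-S_1)_+\ge0.109\cdot2+0.243\cdot1.13+0.269\cdot0.53>0.6,$$

so $\ell_n<-0.002$. Also $\tau\le2K\binom{200}{100}0.011^{100}\le10^{-135}K$. By Theorem 5.1, every rule valid for bounded outcomes certifies with probability at most $\alpha+110/K+10^{-135}K$.

For $K=10^4$ and $\alpha=0.05$, this is below $0.062$. Yet the pooled degraded lift is nearly ten sampling standard errors above zero.

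## 8 Discussion

Coupled ambiguity sets create three separate costs.

- The population width $u(\widetilde\mu)-\ell(\widetilde\mu)$ shrinks with better knowledge of retention.
- The gap $\ell(\widetilde\mu)-\ell_n$ shrinks with larger cells. For cellwise sets, adding more cells of the same kind leaves it unchanged.
- The noise margin shrinks with more cells, but slowly. Under shared linkability, halving it asymptotically takes $128$ times as many cells.

The noise law also matters. A variance calculation treats Laplace and Gaussian noise alike. Once the corner is missing, the first gives a polynomial rate and the second does not.

## 9 Limitations and Future Work

Theorem 5.1(3) uses the full bounded-outcome model. An analyst who knows that outcomes are binary may certify some worlds with $\ell_n<b<\ell(\widetilde\mu)$. We prove lower rates for that model but do not determine its exact frontier.

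The impossibility bound is informative only when $\tau$ is small. If the outcome cap binds, Algorithm 1 remains valid but may be conservative. We treat equal cells and continuous noise, and our margin lower bounds concern thresholds tending to zero. We have no closed form for $\gamma_*$ and have not evaluated the algorithm on production reports.

## 10 Conclusion

A population band describes what the law of a report identifies. Under coupled signal loss, a single report with many finite cells supports less, and its frontier is the expected bound at the sample means. Under within-cell coupling, Laplace noise leaves that frontier in place. The rate at which a valid rule can approach it is set by the geometry of the retention set.

## Appendix A: Supporting Results and Proofs

We use the Efron–Stein inequality in the following form. If a function of independent variables $V_i$ is $L_i$-Lipschitz in $V_i$, its variance is at most $\sum_iL_i^2\operatorname{Var}V_i$.

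Both $\ell(X)$ and $u(X)$ are $(nKq_{\min})^{-1}$-Lipschitz in each of the $2nK$ degraded outcomes. Each outcome has variance at most $\widetilde\mu_{a,s}\le q_{\max}$. Hence

$$\operatorname{Var}\ell(X)\le R_0^2,\qquad\operatorname{Var}u(X)\le R_0^2.\tag{6}$$

For $x\in[0,q_{\min}]^{2K}$ and $q\in\mathcal U$, the *constant world* $(x,q)$ has $\widetilde Y\equiv x_{a,s}$ and $Y\equiv x_{a,s}/q_{a,s}$. It has $\Delta=\Lambda_q(x)$ and $\ell_n=\ell(x)$.

Write $f(z)=\frac14e^{-|z_1|-|z_0|}$ and $D=(1-\partial_1^2)(1-\partial_0^2)$. Two integrations by parts give $\mathbb E(g-c^2g'')(y+c\xi)=g(y)$ for a scalar Laplace variable $\xi$ and any smooth $g$ whose derivatives grow at most polynomially. For such functions $F$ on the plane, it follows that

$$f*DF=F.\tag{7}$$

**Lemma A.1 (Shape of the cell bound).** *Representation (3) holds, and $\nu$ has total mass at most $1/q_{\min}$. The coordinates of $\nabla L\pm\int v\,d\nu$ are at most $1/q_{\min}$ in absolute value. The function $\phi$ is linear on the quadrant if and only if $Q$ contains its corner.*

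*Proof.* The map $t\mapsto\phi(t,1-t)$ is concave and Lipschitz on $[0,1]$. It is therefore an affine function minus $\int_{(0,1)}|t-t'|\,\nu'(dt')$ for a finite measure $\nu'$. By homogeneity, $|t-t'|$ extends to $|(1-t')x_1-t'x_0|$. Normalizing these directions gives (3).

At interior points of differentiability, $\nabla\phi=(1/q_1,-1/q_0)$ for some $q\in Q$. As $t\to0$ and $t\to1$, these gradients tend to $\nabla L\pm\int v\,d\nu$. This proves the coordinate bound and shows that $2\int c_a\,d\nu\le1/q_{\min}$ for each $a$. Since $c_1+c_0\ge1$, the mass bound follows.

If the corner is in $Q$, it is a minimizer throughout the quadrant. Conversely, if $\phi$ is linear, then $\phi(1,1)=\phi(1,0)+\phi(0,1)$, so a minimizer at $(1,1)$ is the corner. ∎

**Lemma A.2 (Debiased kinks).** *Let $g$ be smooth, with all derivatives of positive order bounded. Put $f_v=1/(2(c_1+c_0))\le1/2$. For every $x\in\mathbb R^2$ and $j\in\{2,4\}$,*

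$$\mathbb EH_v(v\cdot(x+\xi))=g_h(v\cdot x),\qquad\mathbb E\big[g_h^{(j)}(v\cdot(x+\xi))^2\big]\le f_v\,h^{3-2j}\|g^{(j)}\|_2^2.$$

*Proof.* Since $c_1^2+c_0^2=1$, we have $H_v=(1-c_1^2\partial^2)(1-c_0^2\partial^2)g_h$. Apply the scalar Laplace identity twice.

The variable $v\cdot\xi$ has a positive integrable characteristic function, so its density is largest at zero. Direct convolution gives the value $f_v$ there. Finally, $\|g_h^{(j)}\|_2^2=h^{3-2j}\|g^{(j)}\|_2^2$. ∎

**Lemma A.3 (From a statistic to a margin).** *Let $\mathcal U=Q^K$. Suppose $\overline G(x)=\mathbb EG(x+\xi)$ satisfies $|\overline G-\phi|\le\delta$ on the quadrant. Let $\theta>0$, and suppose that for all $x_1,\dots,x_K$ in the quadrant,*

$$N=\frac1K\sum_s\big(G(x_s+\xi_s)-\overline G(x_s)\big)$$

*satisfies $\mathbb P(N>t_1)\le\alpha-\theta$ and $\mathbb P(N<-t_2)\le\beta-\theta$. Then*

$$\varepsilon^\star\le\sigma(2\delta+t_1+t_2)+2R_0/\sqrt\theta.$$

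*In particular, if $\sup_x\operatorname{Var}G(x+\xi)\le V$, then $\varepsilon^\star\lesssim\sigma(\delta+\sqrt{V/K})+R_0$.*

*Proof.* Let $\widehat\ell=\frac\sigma K\sum_sG(Z_s/\sigma)$. Condition on $X$ and take $x_s=X_s/\sigma$. Homogeneity gives $|\widehat\ell-\ell(X)-\sigma N|\le\sigma\delta$. By (6), $|\ell(X)-\ell_n|\le R_0/\sqrt\theta$ with probability at least $1-\theta$.

Certify when $\widehat\ell>b+\sigma(\delta+t_1)+R_0/\sqrt\theta$, and never reject. Validity follows from (2) and the first tail bound. Power follows from the second. The last claim is Chebyshev's inequality. ∎

**Lemma A.4 (From two priors to a margin).** *Let $\mathcal U=Q^K$ and assume (4). Let $\Pi_\pm$ be probability measures on a fixed square $[0,M]^2$, possibly depending on $K$, with*

$$\Gamma=\int\phi\,d(\Pi_+-\Pi_-)\gg K^{-1/2}.$$

*Let $p_\pm$ be the density of $x+\xi$ when $x\sim\Pi_\pm$, and put $\chi^2=\int(p_+-p_-)^2/p_-$. Then $\varepsilon^\star\ge(1-o(1))\sigma\Gamma$ under either of these conditions:*

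*(a) $K\chi^2\le c(\alpha,\beta)$, a sufficiently small constant;*

*(b) $p_+/p_-\to1$ uniformly and $\limsup K\chi^2<z_*^2$.*

*Proof.* We first show that tests of $p_-^{\otimes K}$ against $p_+^{\otimes K}$ with asymptotic level $\alpha$ have limiting power below $1-\beta$ along every subsequence.

Under (a), the total variation distance is at most $\frac12(e^c-1)^{1/2}<1-\alpha-\beta$. Under (b), pass to a subsequence with $K\chi^2\to\varsigma^2$, where $0\le\varsigma<z_*$. The variable $p_+/p_--1$ is centered under $p_-$ and uniformly small. By Taylor expansion and Lindeberg's theorem, the log-likelihood ratio tends to $\mathcal N(-\varsigma^2/2,\varsigma^2)$. Le Cam's third lemma and the Neyman–Pearson lemma bound the limiting power by $\Phi(\varsigma-z_{1-\alpha})<1-\beta$, where $\Phi$ is the normal distribution function.

Now fix $\theta\in(0,1/2)$ and put $m=\int\phi\,d\Pi_-$. Reserve

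$$K_0=\lceil K(b+\sigma|m|+\sigma\Gamma)/q_{\min}\rceil=o(K)$$

cells. On $[0,q_{\min}]^2$, the function $\phi$ takes every value in $[-q_{\min},q_{\min}]$. We can therefore give the reserved cells a common degraded mean $x^\circ$ with

$$K_0\phi(x^\circ)+(K-K_0)\sigma(m+\theta\Gamma)=Kb.$$

Give the other cells degraded means $\sigma x_s$, with $x_s$ drawn independently from $\Pi_\pm$. Use constant worlds with minimizing retention rates. These exist for large $K$ because $\sigma M\to0$, and they satisfy

$$\Delta=\ell_n=b+\frac\sigma K\sum_{s\text{ unreserved}}\big(\phi(x_s)-m-\theta\Gamma\big).$$

The last term has standard deviation $O(\sigma K^{-1/2})=o(\sigma\Gamma)$. With probability tending to one, therefore, $\Delta\le b$ under $\Pi_-$ and $\ell_n>b+(1-2\theta)\sigma\Gamma$ under $\Pi_+$.

The reserved cells can be simulated. A valid rule with margin $(1-2\theta)\sigma\Gamma$ along a subsequence would thus give a test of asymptotic level $\alpha$ and power $1-\beta$, a contradiction. Let $\theta\to0$. ∎

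**Priors for Laplace noise.** Suppose $\Psi\in C_c^\infty((0,M)^2)$ has $\int\Psi=0$ and $\|D\Psi\|_1\le2$. Then $\int D\Psi=0$. For any probability measure $\Pi^\circ$ on the square,

$$\Pi_\pm=(D\Psi)_\pm\,dx+\big(1-\tfrac12\|D\Psi\|_1\big)\Pi^\circ\tag{8}$$

are probability measures, where the subscripts on $D\Psi$ denote positive and negative parts. By (7),

$$p_+-p_-=\Psi,\qquad\Gamma=\int\phi\,D\Psi,\qquad\chi^2\le4e^{2M}\|\Psi\|_2^2.\tag{9}$$

The last bound holds because $p_-\ge\frac14e^{-2M}$ on the square. We always choose the sign of $\Psi$ so that $\Gamma\ge0$.

### A.1 Proof of Theorem 5.1

**Part 1.** The report law determines $\widetilde\mu=\mathbb EZ$. Any compatible world has $\mu_{a,s}=\widetilde\mu_{a,s}/q_{a,s}\le1$, which gives one inclusion.

Conversely, take $q\in\mathcal U$ with $q\ge\widetilde\mu$. Keep the law of $\widetilde Y$ and set $Y=\widetilde Y+\theta_{a,s}(1-\widetilde Y)$. Some $\theta_{a,s}\in[0,1]$ gives $\mathbb EY=\widetilde\mu_{a,s}/q_{a,s}$, because this value lies in $[\widetilde\mu_{a,s},1]$. The report law is unchanged and $\Delta=\Lambda_q(\widetilde\mu)$.

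**Part 2.** We show that $\|\widehat\ell-\ell_n\|_{L^2}\le\mathrm{Rad}$. For general $\mathcal U$,

$$|\ell(Z)-\ell(X)|\le\frac{\sigma}{Kq_{\min}}\sum_{a,s}|\xi_{a,s}|.$$

The right side has $L^2$ norm at most $2\sqrt2\,\sigma/q_{\min}$, so (6) gives the claim.

For cellwise $\mathcal U$, the function $g$ in Algorithm 1 has $g''$ equal to twice the normal density. Hence

$$0\le g(y)-|y|\le1,\qquad|g'|\le1,\qquad\|g''\|_2^2=\frac2{\sqrt\pi},\qquad\|g^{(4)}\|_2^2=\frac3{2\sqrt\pi}.$$

By Lemmas A.1 and A.2, each $G_s$ has bias at most $h/q_{\min}$ on the quadrant.

By Lemma A.1, the function $L(z)-\int g_h(v\cdot z)\,d\nu$ is $q_{\min}^{-1}$-Lipschitz in each coordinate. Since $\operatorname{Var}\xi_{a,s}=2$, its standard deviation at $x+\xi$ is at most $2/q_{\min}$. Minkowski's inequality, Lemma A.2 and $c_1^2c_0^2\le1/4$ give

$$\operatorname{sd}G_s(x+\xi)\le\frac{2+0.76\,h^{-1/2}+0.17\,h^{-5/2}}{q_{\min}}\le\frac{3h^{-5/2}}{q_{\min}}.$$

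The cells are independent given $X$, so

$$\|\widehat\ell-\ell(X)\|_{L^2}\le\frac{\sigma(h+3h^{-5/2}K^{-1/2})}{q_{\min}}=\frac{4\sigma K^{-1/7}}{q_{\min}}.$$

Adding (6) proves the claim. Exchanging the arms gives $\|\widehat u-u_n\|_{L^2}\le\mathrm{Rad}$.

By Markov's inequality, each estimation error exceeds $\mathrm{Rad}/\sqrt\alpha$ with probability at most $\alpha$. By (2), false certification requires $\mathrm{LB}>\ell_n$, and false rejection requires $\mathrm{UB}<u_n$. This proves validity. Both errors are at most $\mathrm{Rad}/\sqrt\alpha$ with probability at least $1-2\alpha$, and on that event the two power statements hold.

**Part 3.** Condition on $X=x\in[0,q_{\min}]^{2K}$. The report then has the same law as in any constant world $(x,q)$. Choose $q$ to minimize $\Lambda_q(x)$, so that this world has $\Delta=\ell(x)$. If $\ell(x)\le b$, validity bounds the conditional probability of certification by $\alpha$. Therefore

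$$\mathbb P(\mathrm{Certify})\le\alpha+\mathbb P(\ell(X)>b)+\tau.$$

Choosing a maximizer instead gives $\mathbb P(\mathrm{Reject})\le\alpha+\mathbb P(u(X)\le b)+\tau$. Apply Chebyshev's inequality and (6). The proof of (6) used $q_{\max}$ only as a bound on the degraded means.

**Part 4.** If $\mathcal U$ contains its corner, then $\ell$ is linear on the nonnegative orthant and equality holds.

For the converse, let every degraded outcome be uniform on $\{0,q_{\min}\}$, and put $Y=\widetilde Y/q'_{a,s}$ for some $q'\in\mathcal U$. This world has $\tau=0$. Let $q$ minimize $\Lambda_q(\widetilde\mu)$. The nonnegative variable $\Lambda_q(X)-\ell(X)$ has mean $\ell(\widetilde\mu)-\ell_n$.

If this mean is zero, $q$ is a minimizer at every support point of $X$. Those points include $q_{\min}$ times each coordinate vector. Thus every $q_{1,s}$ is maximal and every $q_{0,s}$ is minimal, so $q$ is the corner. ∎

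### A.2 Proof of Theorem 5.2, parts 1–3

**Step 1: sets containing the corner.** Lemma A.3 with $G=L$ and $\delta=0$ gives the upper bound.

For the lower bound, put retention at the corner, so that $\ell_n=\Delta$. In every cell take $\mu_0=\frac12-b$, and compare $\mu_1=\frac12$ with $\mu_1=\frac12+d$. For binary worlds, the Kullback–Leibler divergence between the reports is $O(nKd^2)$. For constant worlds it is $O(Kd^2/\sigma^2)$, because a Laplace shift by $t$ has divergence $e^{-|t|}+|t|-1\le t^2/2$.

Take $d$ to be a small multiple of $\max(n^{-1/2},\sigma)K^{-1/2}$. Pinsker's inequality makes one of the two total variation distances smaller than $1-\alpha-\beta$. Hence $\varepsilon^\star\ge d$.

**Step 2: the lower bound $K^{-1/6}$.** Suppose $\phi$ is not linear. We claim that some $\psi\in C_c^\infty((0,\infty)^2)$ has

$$\int\psi=0,\qquad\int\phi\,\partial_1^2\partial_0^2\psi\ne0.$$

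Otherwise the distribution $\partial_1^2\partial_0^2\phi$ is constant on the open quadrant. It is homogeneous of degree $-3$, so it is zero. By mollification, taking a second difference of $\phi$ in each variable then gives zero. Thus, for $x_1,d>0$, the function

$$x_0\longmapsto\phi(x_1+2d,x_0)-2\phi(x_1+d,x_0)+\phi(x_1,x_0)$$

is affine on $(0,\infty)$. It is bounded because $\phi$ is Lipschitz. It tends to zero as $x_0\to0$ because $\phi(\cdot,0)$ is linear. So it vanishes identically. Then $\phi(\cdot,1)$ is affine, and homogeneity makes $\phi$ linear. This contradiction proves the claim.

Put $h=K^{-1/6}$ and $\Psi(x)=h^2\psi(x/h)$. Then

$$D\Psi(x)=h^{-2}\big(\partial_1^2\partial_0^2\psi-h^2(\partial_1^2+\partial_0^2)\psi+h^4\psi\big)(x/h).$$

Consequently $\|D\Psi\|_1\to\|\partial_1^2\partial_0^2\psi\|_1$ and $K\|\Psi\|_2^2=\|\psi\|_2^2$. Homogeneity gives $\Gamma\asymp h$. After multiplying $\psi$ by a small constant, (9) and Lemma A.4(a) give $\varepsilon^\star\gtrsim\sigma K^{-1/6}$.

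**Step 3: the upper bound $K^{-1/7}$.** The statistic of Algorithm 1 has bias $O(h)$ and variance $O(h^{-5})$ for $h\le1$. Lemma A.3 with $h=K^{-1/7}$ gives the bound.

Suppose now that $\nu$ has no atoms. By Cauchy–Schwarz and by a change of variables, uniformly in $x$,

$$\mathbb E\big|g_h^{(4)}(v\cdot(x+\xi))\,g_h^{(4)}(v'\cdot(x+\xi))\big|\le C\min\Big\{h^{-5},\frac{h^{-4}}{|\det(v,v')|}\Big\}.$$

The second bound uses $f\le1/4$ and $\|g_h^{(4)}\|_1=O(h^{-2})$. The diagonal has $\nu\otimes\nu$ measure zero, so dominated convergence makes the variance $o(h^{-5})$. Taking $h=\theta K^{-1/7}$ gives $\limsup K^{1/7}\varepsilon^\star/\sigma\le C\theta$ for every $\theta>0$.

**Step 4: lower bounds along a ray.** Fix $v=(c_1,-c_0)$, put $v^\perp=(c_0,c_1)$, and write $x=yv+tv^\perp$. Let $w$ be a smooth probability density with compact support in $(0,\infty)$. Let $\psi\in C_c^\infty(\mathbb R)$ have integral zero. Define

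$$\Psi(x)=(c_1c_0)^{-2}h^3\,\psi(y/h)\,w(t).\tag{10}$$

For small $h$, its support lies inside a fixed square in the open quadrant and has area $O(h)$. Since $\partial_1=c_1\partial_y+c_0\partial_t$ and $\partial_0=-c_0\partial_y+c_1\partial_t$, on that support

$$D\Psi=h^{-1}\psi^{(4)}(y/h)\,w(t)+O(1).\tag{11}$$

Hence $\|D\Psi\|_1\to\|\psi^{(4)}\|_1$. Also $\|\Psi\|_2^2=O(h^7)$.

Suppose that, for a linear $L'$, a continuous $A>0$ and some $1\le p<2$,

$$\phi(x)=L'(x)-(A(t)+o(1))|y|^p\quad\text{as }y\to0,\tag{12}$$

uniformly on the support of $w$. Integration by parts gives $\int L'D\Psi=\int L'\Psi=O(h^4)$. Therefore

$$\Gamma=h^p\Big(\int Aw\;\Big|\int|y|^p\psi^{(4)}(y)\,dy\Big|+o(1)\Big).\tag{13}$$

Because $|y|^p$ is not a polynomial, some $\psi$ with integral zero makes the last integral nonzero. Take $h=K^{-1/7}$ and a small multiple of this $\psi$. Lemma A.4(a) gives $\varepsilon^\star\gtrsim\sigma K^{-p/7}$.

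If $\nu$ has an atom at $v$, then $\phi(x)+\nu(\{v\})|v\cdot x|$ is homogeneous and differentiable on the ray $y=0$, $t>0$. Thus (12) holds with $p=1$ and $A=\nu(\{v\})$. This completes part 2.

**Step 5: intermediate exponents.** The set (1) gives $\zeta=1/7$. For the other exponents, take $v=(1,-1)/\sqrt2$ and

$$F(x)=|y|^p|x|^{1-p},\qquad p\in(1,7/6)\cup\{2\}.$$

This function is homogeneous, Lipschitz, and $C^1$ away from zero. In polar coordinates about $v^\perp$, its angular part is $\Theta(\vartheta)=|\sin\vartheta|^p$. For $0<|\vartheta|\le\pi/4$,

$$\Theta+\Theta''=(p-1)|\sin\vartheta|^{p-2}(p\cos^2\vartheta-\sin^2\vartheta)\ge0.$$

So $F$ is convex on the quadrant. Put $\phi=(1+\operatorname{Lip}F)(x_1-x_0)-F$ and

$$Q=\big\{\big(1/\partial_1\phi(x),\,-1/\partial_0\phi(x)\big):x\ge0,\ |x|=1\big\}.$$

This is a compact subset of $(0,1]^2$. By concavity and Euler's identity, its cell bound is $\phi$.

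For $0<\delta\le1$, define the smooth functions

$$T=(\delta^2+|x|^2)^{1/2},\quad U=\delta^{1/p}T^{1-1/p},\quad W=(U^2+y^2)^{1/2},\quad F_\delta=T^{1-p}W^p.$$

We have $0\le T^{1-p}(W^p-|y|^p)\le T^{1-p}U^p=\delta$. We also have $0\le F-T^{1-p}|y|^p\le|x|(1-|x|/T)\le\delta$. Thus $|F_\delta-F|\le\delta$.

Let $\partial^j$ denote any derivative of order $j\le4$. Since $|\partial^jT^c|\lesssim T^{c-j}$ for fixed $c$, and $\delta\le U\le W\le\sqrt2\,T$, both $|\partial^jU|$ and $|\partial^jy|$ are $O(W^{1-j})$. The product and chain rules give

$$|\partial^jF_\delta|\lesssim T^{1-p}W^{p-j}.$$

In particular, the first derivatives are bounded and the second derivatives are $O(1/\delta)$.

For the fourth derivatives, put $T_0=(\delta^2+t^2)^{1/2}\le T$ and $U_0=\delta^{1/p}T_0^{1-1/p}\le U$. Then

$$\int|\partial^4F_\delta|^2\,dy\lesssim T_0^{2-2p}U_0^{2p-7}=\delta^{2-7/p}\,T_0^{7/p-7}.$$

The noise density centered at any point is at most $\frac14e^{-|t-t_0|}$ for some $t_0$. Uniformly in $t_0$, the integral $\int T_0^{7/p-7}e^{-|t-t_0|}dt$ is $O(1)$ for $p<7/6$ and $O(\delta^{-5/2})$ for $p=2$.

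By (7), the statistic $G=(1+\operatorname{Lip}F)(x_1-x_0)-DF_\delta$ has bias at most $\delta$. Its variance is $O(\delta^{2-7/p})$ for $p<7/6$ and $O(\delta^{-4})$ for $p=2$. Apply Lemma A.3 with $\delta=K^{-p/7}$ and $\delta=K^{-1/6}$, respectively. In both cases $\varepsilon^\star\lesssim\sigma\delta$.

Step 4 with $A(t)=t^{1-p}$ matches the first bound, and Step 2 matches the second. ∎

### A.3 Proof of Theorem 5.2, part 4

Clearly $\gamma_*>0$. For feasible $\psi$, Fourier inversion split at frequency one gives

$$|\psi''(0)|\le\frac{\|\psi\|_2}{\sqrt{5\pi}}+\frac{\|\psi^{(4)}\|_1}{\pi}<0.9,$$

so $\gamma_*<1.8$. Throughout the proof, fix a small $\theta>0$ and let

$$h^7=z_*^2c_1^4c_0^4f_v/K.$$

We must show that $\varepsilon^\star\sim\gamma_*J\sigma h$.

**Upper bound.** Give $L^1\times L^2$ the norm $\max\{\frac12\|\cdot\|_1,\|\cdot\|_2\}$. On the subspace of pairs $(\psi^{(4)},\psi)$ with $\psi\in C_c^\infty$, the functional $2\psi''(0)=\int|y|\psi^{(4)}$ has norm $\gamma_*$. By Hahn–Banach, there are $m_1\in L^\infty$ and $m_2\in L^2$ with

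$$\int|y|\psi^{(4)}=\int m_1\psi^{(4)}+\int m_2\psi,\qquad2\|m_1\|_\infty+\|m_2\|_2=\gamma_*.$$

Thus $|y|-m_1$ has distributional fourth derivative $m_2$. Let $g$ be its convolution with a smooth probability density supported in $[-\theta,\theta]$. All derivatives of $g$ of positive order are bounded, and

$$\|g-|\cdot|\|_\infty\le\|m_1\|_\infty+\theta,\qquad\|g^{(4)}\|_2\le\|m_2\|_2.$$

Use this $g$ in (5). The bias is at most $\delta=Jh(\|m_1\|_\infty+\theta)$. By Lemma A.2, uniformly in $x$,

$$\operatorname{sd}G(x+\xi)\le Jc_1^2c_0^2f_v^{1/2}h^{-5/2}\|m_2\|_2+O(h^{-1}).$$

Since $\|g_h^{(4)}\|_\infty=O(h^{-3})$, the third absolute central moment is $O(h^{-8})$.

In the notation of Lemma A.3, $N/h$ therefore has standard deviation at most $J\|m_2\|_2/z_*+o(1)$. The third absolute moments of its summands add up to $O(K^{-2}h^{-11})=o(1)$. By Lyapunov's theorem, for any choice of the $x_s$, every subsequential limit of $N/h$ is a centered, possibly degenerate, normal law with standard deviation at most $J\|m_2\|_2/z_*$.

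Take

$$t_1=\frac{z_{1-\alpha}}{z_*}Jh(\|m_2\|_2+\theta),\qquad t_2=\frac{z_{1-\beta}}{z_*}Jh(\|m_2\|_2+\theta).$$

The two tail probabilities in Lemma A.3 are eventually below $\alpha$ and $\beta$ by a fixed positive amount, uniformly in the $x_s$. Hence

$$\varepsilon^\star\le J\sigma h(\gamma_*+3\theta)+O(R_0),$$

and $R_0=o(\sigma h)$ by (4).

**Lower bound.** Choose $\psi\in C_c^\infty$ with

$$\|\psi^{(4)}\|_1<2,\qquad\|\psi\|_2<1,\qquad2\psi''(0)>\gamma_*-\theta.$$

We may also require $\int\psi=0$. To do so, subtract $(\int\psi)T^{-1}w_0(\cdot/T)$, where $w_0$ is a smooth compactly supported density. This changes all three quantities by $o(1)$ as $T\to\infty$.

Use (10) in (8), with $\Pi^\circ$ the law of $tv^\perp$ for $t\sim w$. By (11), both priors converge weakly to $\Pi^\circ$. Since $f$ is bounded and Lipschitz, $p_-\to f*\Pi^\circ$ uniformly. On the ray,

$$(f*\Pi^\circ)(tv^\perp)=f_v\,(\lambda*w)(t),\qquad\lambda(t)=\frac{c_1+c_0}2e^{-(c_1+c_0)|t|}.$$

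By (9) and the choice of $h$,

$$K\chi^2\longrightarrow z_*^2\,\|\psi\|_2^2\int\frac{w^2}{\lambda*w}.\tag{14}$$

Now take $w(t)=T^{-1}w_0(t/T-2)$. Here $w_0$ is a smooth even density, positive and decreasing on $[0,1)$ and zero on $[1,\infty)$. For large $T$ we have $\lambda*w\ge cw$, with $c>0$ independent of $T$. On the outer half of the support, this holds because $w$ increases toward the center. On the inner half, its values within unit distance are comparable.

After rescaling by $T$, the ratio $w/(\lambda*w)$ tends pointwise to one inside the support. Dominated convergence gives $\int w^2/(\lambda*w)\to1$ as $T\to\infty$. Fix $T$ so large that the limit in (14) is below $z_*^2$.

Since $\|\Psi\|_\infty\to0$ and $p_-$ is bounded below on the support of $\Psi$, condition (b) of Lemma A.4 holds. Equation (13) with $p=1$ gives $\Gamma\sim2Jh\,\psi''(0)$. Therefore

$$\varepsilon^\star\ge(1-o(1))J\sigma h(\gamma_*-\theta).$$

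Let $\theta\to0$ in both bounds. ∎

### A.4 Proof of Proposition 5.3

**Part 1.** Draw a list $\mathcal C$ of $\lceil e^{K/16}\rceil$ independent uniform words in $\{-1,1\}^K$. Let $\mathcal U$ consist of the vectors $q_{1,s}=q_{0,s}=2/(3-c_s)$ for $c\in\mathcal C$.

For $\omega\in\{-1,1\}^K$, consider constant worlds with

$$x_{0,s}=\sigma,\qquad x_{1,s}=\sigma+\sigma(\omega_s+0.3)/5.$$

These are feasible because $\sigma\le1/3$. Under the retention vector indexed by $c$, the effect is

$$\frac\sigma{10K}\sum_s(3-c_s)(\omega_s+0.3).$$

Write $\overline\omega$ for the average of the $\omega_s$, and compare two priors.

- Under the null prior, $\omega$ is uniform on $\mathcal C$ and $c=\omega$. Then $\Delta=\frac\sigma{10}(2.7\,\overline\omega-0.1)$. The expected fraction of words for which this is positive tends to zero.
- Under the alternative prior, $\omega$ is uniform on the whole cube. For any fixed list, Hoeffding's inequality gives $\max_{c\in\mathcal C}c\cdot\omega\le K/2$ except with probability $|\mathcal C|e^{-K/8}\to0$. On that event, $\ell_n\ge\frac\sigma{10}(3\overline\omega+0.1)$.

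For one cell, the report densities for $\omega_s=\pm1$ have a ratio in $[e^{-2/5},e^{2/5}]$. Each therefore has $\chi^2$ divergence at most $\tanh^2(1/5)\le1/25$ from their average. Since the words are independent, the expected $\chi^2$ divergence of the null mixture from the alternative mixture is at most $(1+1/25)^K/|\mathcal C|\to0$.

By Markov's inequality, we can fix lists for which this divergence and the fraction of exceptional words both tend to zero. A valid rule then has average power at most $\alpha+o(1)$ under the alternative prior. Under that prior, $\ell_n\ge(1/100-o(1))\sigma$ with probability tending to one. This proves the claim.

**Part 2.** A nonlinear function homogeneous of degree one is not a polynomial on $[0,1]^2$. For each $m\ge2$, Hahn–Banach therefore gives two probability measures on this square with equal moments of total degree below $m$ and different integrals of $\phi$. Dilate them by $h\le1$, so that $\Gamma\asymp h$.

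Let $\varphi$ be the planar standard normal density. Taylor's theorem gives

$$|p_+-p_-|(z)\le C_mh^m(1+|z|)^me^{2|z|}\varphi(z),$$

while $p_-(z)\ge ce^{-2|z|}\varphi(z)$. Hence $\chi^2=O(h^{2m})$.

The proof of Lemma A.4(a) does not use the noise law. With $h$ a small multiple of $K^{-1/(2m)}$, it gives $\varepsilon^\star\ge c_m\sigma K^{-1/(2m)}$. Since $m$ is arbitrary, the claim follows.

**Part 3.** The upper bound follows from

$$\ell(\widetilde\mu)-\ell_n\le\frac1{Kq_{\min}}\sum_{a,s}\mathbb E|X_{a,s}-\widetilde\mu_{a,s}|\le\frac2{q_{\min}\sqrt n}.$$

For the lower bounds, replace the constant worlds in Lemma A.4 by binary worlds with the same means and retention rates. They satisfy $\Delta=\ell(\widetilde\mu)$. Steps 2 and 4 of Appendix A.2 then apply unchanged, provided the priors (8) still satisfy $\chi^2\le C_M\|\Psi\|_2^2$. We prove this bound.

Put $d=1/(n\sigma)\le1$ and $f_1(z)=\frac12e^{-|z|}$. Note that $n\to\infty$. For $x\in[0,M]$, let $S_m\sim\mathrm{Bin}(m,\sigma x)$. One coordinate of $Z/\sigma$ has density

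$$k(z,x)=\mathbb Ef_1(z-dS_n).$$

Jensen's inequality gives $k(z,x)\ge\frac12e^{-|z|-M}$. Also $\mathbb Ee^{dS_m}\le e^{2M}$ for $m\le n$.

Integration by parts gives $p_+-p_-=(\mathcal A\otimes\mathcal A)\Psi$, where $\mathcal A$ has kernel $(1-\partial_x^2)k$. It suffices to show that $\mathcal A:L^2[0,M]\to L^2(e^{|z|}dz)$ has norm bounded in terms of $M$ alone.

Let $\mathrm{tri}_d$ be the symmetric triangular density on $[0,2d]$. The second derivative of a binomial expectation is an expected second difference. Together with $f_1''=f_1-\delta_0$, this gives

$$\partial_x^2k(z,x)=\Big(1-\frac1n\Big)\,\mathbb E\big[(f_1*\mathrm{tri}_d-\mathrm{tri}_d)(z-dS_{n-2})\big].$$

The kernels involving $f_1$ are at most $C_Me^{-|z|}$, so their Hilbert–Schmidt norms are bounded.

The remaining kernel is $j(z,x)=\mathbb E\,\mathrm{tri}_d(z-dS_{n-2})$. Each $\mathrm{Bin}(n-2,p)$ probability integrates to $1/(n-1)$ over $p\in[0,1]$, and $\sum_{i\in\mathbb Z}\mathrm{tri}_d(z-id)=1/d$. Hence

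$$\int_0^Mj(z,x)\,dx\le\frac n{n-1}\le2,\qquad\int e^{|z|}j(z,x)\,dz\le e^{2M+2}.$$

By Cauchy–Schwarz, $(\int j\psi\,dx)^2\le2\int j\psi^2\,dx$ for every $\psi\in L^2[0,M]$. Integrating against $e^{|z|}dz$ bounds the norm of this last operator and completes the proof. ∎
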